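# SYMMETRY CAN COST AN UNBOUNDED FACTOR IN THE RANK-R APPROXIMATION OF A SYMMETRIC TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A best rank-1 approximation to a symmetric tensor can always be chosen symmetric. This paper considers higher ranks and obtains three results. First, for every order $k\ge3$, every sufficiently large rank $R$, and every dimension $n\ge R-1$, requiring the approximant to be symmetric can multiply the optimal error by an arbitrarily large factor. This happens on open sets of real and of complex symmetric tensors, where a best approximation of border rank at most $R$ is therefore neither symmetric nor unique. Second, for $k\ge4$ and the same ranks and dimensions, the conclusion also holds in the tensor train format. Third, an explicit construction shows that for real tensors of order four every $R\ge71$ is large enough.

**Key words.** symmetric tensor, best low-rank approximation, Banach's theorem, border rank, tensor train

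**AMS subject classifications.** 15A69, 14N07, 41A50

## 1. Introduction.

Let $\mathbb K$ stand for $\mathbb R$ or $\mathbb C$. A tensor of order $k$ and dimension $n$ is an array

$$T=[\tau_{i_1,\ldots,i_k}]\in\mathbb K^{n\times\cdots\times n}.$$

It is symmetric if no permutation of its $k$ indices changes it. It has rank at most $R$ if

$$T=\sum_{i=1}^R\mathbf u_i^{(1)}\otimes\cdots\otimes\mathbf u_i^{(k)}$$

for some vectors $\mathbf u_i^{(\ell)}\in\mathbb K^n$. We abbreviate the outer product of $k$ copies of $\mathbf u$ as $\mathbf u^k$.

The tensors of rank at most $R$ need not form a closed set [4]. Their closure $\Sigma_R$ consists of the tensors of border rank at most $R$. Approximating from $\Sigma_R$ leaves the infimum of the error unchanged and guarantees that it is attained. For a symmetric $T$, we compare the two errors

$$d_R(T):=\min_{A\in\Sigma_R}\|T-A\|_F,\qquad s_R(T):=\min_{B\in\Sigma_R,\ B\text{ symmetric}}\|T-B\|_F. \tag{1.1}$$

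The rank-1 terms of $B$ are not required to be symmetric. In particular, $s_R(T)$ is a lower bound on the error of every approximation $\sum_{i=1}^R\lambda_i\mathbf u_i^k$.

The two errors agree for matrices. They also agree when $R=1$, by a theorem of Banach [1] that was found again in [6, 17]. Guan, Chu, and Chu [8] explain the generic real case by freezing all factors but two and applying the singular value decomposition to the symmetric matrix that remains. Their three main algorithms accordingly leave the factors free to differ and rely on symmetry to appear in the limit.

It is natural to ask whether symmetry can be relied on in the same way for $R\ge2$. Friedland and Stawiska [7] studied this question and, under dimensional conditions, found an open set of symmetric tensors on which the answer is affirmative. Mickelin and Karaman [10] gave negative answers when the terms are constrained to be orthogonal. The counterexamples [13, 16] to Comon's conjecture [3], that rank equals symmetric rank, concern exact decompositions. They do not separate the errors in (1.1), since both vanish when $T\in\Sigma_R$. So far as we know, the unconstrained question has remained open.

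We answer it in the negative and show that no constant factor can repair the equality. For each $k\ge3$ there is an $R_0$ such that, whenever $R\ge R_0$, $n\ge R-1$, and $M\ge1$, the inequality

$$s_R(T)>M\,d_R(T) \tag{1.2}$$

holds on a nonempty open set of symmetric tensors. The order, rank, and dimension stay fixed as $M$ grows. Small ranks, including $R=2$, are not settled here.

The argument has two parts. The first concerns a small perturbation of a sum of $R-1$ powers of independent vectors. To first order, moving those vectors absorbs a linear space of perturbations, and one rank-1 term is left to fit the rest. We prove that for a symmetric approximant this last term can be taken symmetric, up to a limit. The second part arranges the vectors so that the linear space absorbs almost all of the asymmetry of a term $\mathbf y\otimes\mathbf x^{k-1}$, while no symmetric term can take its place.

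Section 2 collects notation and tools. Section 3 describes the symmetric tensors of low border rank near a diagonal tensor. The vectors are constructed in Section 4. In Section 5 we estimate the two errors and obtain the main result, Theorem 5.4. Section 6 gives an explicit example of order four. One lemma needs a separate argument for order three, which is placed in the Appendix.

## 2. Basics.

Write $[\![m]\!]=\{1,\ldots,m\}$, and let $\mathbf e_1,\mathbf e_2,\ldots$ be the coordinate vectors. The pairing $\langle A,B\rangle$ is the sum of the products of corresponding entries, without conjugation. A symmetric tensor $F$ is identified with the form $f(\mathbf z)=\langle F,\mathbf z^k\rangle$, and then

$$\langle F,\mathbf v\otimes\mathbf u^{k-1}\rangle=\tfrac1k\,\mathbf v^\top\nabla f(\mathbf u). \tag{2.1}$$

A slice of a tensor is obtained by fixing its first index. An unfolding is the matrix obtained by dividing its indices into row indices and column indices. For a matrix $\Lambda$, the tensor $\Lambda\cdot B$ results from applying $\Lambda$ in every mode of $B$.

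We call a symmetric tensor *$R$-admissible* in either of the following cases:

- $k=3$ and its border rank over $\mathbb C$ is at most $R$;
- $k\ge4$ and all of its unfoldings have rank at most $R$.

Every symmetric tensor in $\Sigma_R$ is $R$-admissible, and the map $B\mapsto\Lambda\cdot B$ preserves admissibility.

We quote two results. The first is due to Strassen [14].

**LEMMA 2.1.** *If a tensor in $\mathbb C^{3\times r\times r}$ has slices $X,Y,Z$ with $Z$ invertible, then its border rank is at least $r+\frac12\operatorname{rank}(XZ^{-1}Y-YZ^{-1}X)$.*

The second concerns finite hypergraphs. A hypergraph is $g$-uniform if every edge has $g$ vertices. It is $c$-colorable if its vertices can be given $c$ colors with no edge monochromatic. It has girth at least five if its bipartite vertex-edge incidence graph has no cycle of length less than ten. The following theorem is due to Erdős and Hajnal [5]; see also [9].

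**LEMMA 2.2.** *For all $g,c\ge2$ there is a $g$-uniform hypergraph of girth at least five that is not $c$-colorable.*

We also need a familiar description of the off-diagonal part of a symmetric rank-1 matrix.

**LEMMA 2.3.** *Let $\varphi_{ab}=\varphi_{ba}\in\mathbb K$ be given for distinct $a,b\in[\![r]\!]$. Suppose that $\varphi_{ab}\varphi_{ij}=\varphi_{ai}\varphi_{bj}$ whenever the four indices are distinct. Then $\varphi$ is a limit of arrays $[c\,z_az_b]_{a\ne b}$ with $c\in\mathbb K$ and $\mathbf z\in\mathbb K^r$.*

*Proof.* Consider the graph of the pairs on which $\varphi$ is nonzero. Suppose that it has a triangle, say $\{1,2,3\}$. Put $c=\varphi_{12}\varphi_{13}/\varphi_{23}$, $z_1=1$, and $z_a=\varphi_{1a}/c$ for $a>1$. Then $\varphi_{ab}=cz_az_b$ for the pairs containing $1$ and for $\{2,3\}$. The relations $\varphi_{2a}\varphi_{13}=\varphi_{23}\varphi_{1a}$ for $a\ge4$, followed by $\varphi_{ab}\varphi_{12}=\varphi_{1a}\varphi_{2b}$ for $a,b\ge3$, give the other pairs.

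Two disjoint edges would force all six edges on their four vertices. If there is no triangle, all edges therefore share a vertex, say $1$. Take $\mathbf z=\mathbf e_1+t\sum_{b>1}\varphi_{1b}\mathbf e_b$ and $c=1/t$, and let $t\to0$. ∎

The following notion connects the two parts of the argument.

**DEFINITION 2.4.** *An obstruction of order $k$ and size $r$ over $\mathbb K$ consists of vectors $\mathbf u_1,\ldots,\mathbf u_r$ spanning $\mathbb R^N$ and real symmetric tensors $S,F_1,\ldots,F_m$ of order $k$ and dimension $N$ with the following properties.*

(O1) *The forms $f_j$ of the $F_j$ satisfy $\nabla f_j(\mathbf u_i)=0$ for all $i,j$.*

(O2) *There are $\mathbf x,\mathbf y,\mathbf v_1,\ldots,\mathbf v_r\in\mathbb R^N$ such that*

$$S=\mathbf y\otimes\mathbf x^{k-1}+\sum_{i=1}^r\mathbf v_i\otimes\mathbf u_i^{k-1}.$$

(O3) *With $\Phi(B):=(\langle F_j,B\rangle)_{j\in[\![m]\!]}$, the point $\Phi(S)$ lies outside the Euclidean closure*

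$$\mathcal C_{\mathbb K}:=\overline{\{c\,\Phi(\mathbf z^k):c\in\mathbb K,\ \mathbf z\in\mathbb K^N\}}.$$

An obstruction over $\mathbb C$ is also one over $\mathbb R$. Its size can be increased by appending zero vectors $\mathbf u_i$.

## 3. Symmetric tensors near a diagonal tensor.

Fix $k\ge3$ and put $\Delta=\sum_{i=1}^r\mathbf e_i^k$. We index the entries of a symmetric tensor $D$ of dimension $r$ by monomials, writing $D[\xi_{i_1}\cdots\xi_{i_k}]$ for the entry in position $(i_1,\ldots,i_k)$. The value of a monomial $\mu$ at a vector $\mathbf z$ is $\mu(\mathbf z)$.

A monomial of degree $k$ is called *mixed* if all of its exponents are at most $k-2$. The mixed entries are those that a movement of the $r$ terms of $\Delta$ does not change to first order. One further term can change them, but only in the following way.

**LEMMA 3.1.** *Let $B_\nu$ be $(r+1)$-admissible tensors of dimension $r$ over $\mathbb K$. Suppose that $B_\nu=\Delta+\epsilon_\nu D_\nu$, where $0<\epsilon_\nu\to0$ and $D_\nu\to D$. Then the array of mixed entries $D[\mu]$ is a limit of arrays $[c\,\mu(\mathbf z)]$ with $c\in\mathbb K$ and $\mathbf z\in\mathbb K^r$.*

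*Proof.* The case $k=3$ is proved in the Appendix. Let $k\ge4$, and assume that some mixed entry of $D$ is nonzero, since otherwise $c=0$ will do. Call a monomial *impure* if it involves at least two variables.

For $2\le h\le k-2$, consider the matrix $[B_\nu[pq]]$, where $p$ and $q$ run over the monomials of degrees $h$ and $k-h$. It is a submatrix of an unfolding, so its rank is at most $r+1$. Its $r\times r$ block indexed by pure powers tends to the identity, and all other entries are $O(\epsilon_\nu)$. The Schur complement of that block has rank at most one and has entries $\epsilon_\nu D_\nu[pq]+O(\epsilon_\nu^2)$. Dividing by $\epsilon_\nu$ and taking the limit gives

$$\operatorname{rank}\,[D[pq]]_{p,q\text{ impure}}\le1. \tag{3.1}$$

The mixed monomials are exactly the products $pp'w$ in which $p,p'$ are impure of degree two and $w$ is any monomial of degree $k-4$. By (3.1) with $h=2$, we can write $D[pq]=\varphi(p)\psi(q)$. Fix $p_0$ with $\varphi(p_0)\ne0$. Reading $D[p_0p'w]$ in two ways gives $\varphi(p_0)\psi(p'w)=\varphi(p')\psi(p_0w)$. Hence

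$$D[pp'w]=\varphi(p)\varphi(p')\chi(w),\qquad \chi(w):=\psi(p_0w)/\varphi(p_0), \tag{3.2}$$

where $\chi$ is not identically zero. Write $\varphi_{ab}=\varphi(\xi_a\xi_b)$.

If $k=4$, then $\chi$ is a nonzero constant, and the symmetry of $D$ implies the hypothesis of Lemma 2.3. That lemma and (3.2) finish the proof.

Let $k\ge5$. In (3.1) with $h=3$, select the rows $p_0\xi_a$ and the columns $p_0w'$, where $w'$ has degree $k-5$. It follows that $[\chi(\xi_aw')]$ has rank one. A symmetric tensor whose first-mode unfolding has rank one is a multiple of a power. Thus $\chi(w)=c\,w(\mathbf z)$ with $c\ne0$ and $\mathbf z\ne0$. Choose $w'$ with $w'(\mathbf z)\ne0$. Two readings of $D[p_0\xi_a\xi_b\xi_\ell w']$ yield

$$\varphi_{ab}z_\ell=\varphi_{a\ell}z_b\qquad(b\ne a,\ \ell\ne a). \tag{3.3}$$

*Case 1.* The vector $\mathbf z$ has at least two nonzero entries. For each $a$ we can choose $\ell\ne a$ with $z_\ell\ne0$, so that (3.3) gives $\varphi_{ab}=\alpha_az_b$ for some scalar $\alpha_a$. Since $\alpha_az_b=\alpha_bz_a$, there is a scalar $\alpha$ with $\alpha_a=\alpha z_a$ for all $a$. By (3.2), $D[\mu]=c\alpha^2\mu(\mathbf z)$ for every mixed $\mu$.

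*Case 2.* After scaling and renumbering, $\mathbf z=\mathbf e_1$. Then (3.3) with $\ell=1$ gives $\varphi_{ab}=0$ for $a,b>1$. For $\mathbf z_t=\mathbf e_1+t\sum_{b>1}\varphi_{1b}\mathbf e_b$, we have $p(\mathbf z_t)/t\to\varphi(p)$ and $c\,w(\mathbf z_t)\to\chi(w)$ as $t\to0$. Therefore $ct^{-2}\mu(\mathbf z_t)\to D[\mu]$ for every mixed $\mu$. ∎

The limits in Lemma 3.1 lie on a toric variety of Veronese type, whose quadratic equations are studied in [15, Chapter 14]. The direct argument is used here because it provides real parameters when $\mathbb K=\mathbb R$.

## 4. Construction.

We now build an obstruction of any given order $k\ge3$. We want more forms than variables, which will give (O3). We also want their partial derivatives to have many common real zeros and no linear syzygies, which will give (O1) and (O2). Sums of monomials along the edges of a sparse hypergraph meet these demands.

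### 4.1. Choice of a hypergraph.

**LEMMA 4.1.** *There is a $k$-uniform hypergraph of girth at least five on a set $[\![N]\!]$ whose edges are partitioned into $m>N$ nonempty classes $\mathcal E_1,\ldots,\mathcal E_m$ with the following properties. Here $V_j$ is the union of the edges in $\mathcal E_j$.*

(a) *Every vertex of $V_j$ lies in at least two edges of $\mathcal E_j$.*

(b) *A real function on $V_j$ whose sum over every edge of $\mathcal E_j$ is zero vanishes identically.*

*Proof.* Let $H(g,c)$ be a hypergraph as in Lemma 2.2 with the fewest vertices. Each of its vertices lies in at least $c$ edges. Otherwise a $c$-coloring of the other vertices would extend to it, since each edge forbids at most one color.

Thus $H(k,2)$ has property (a). Property (b) follows by an argument of Seymour [12]. Given a nonzero function with zero sums, color the vertices where it is positive red and those where it is negative blue. Every edge meeting the support then has both colors. The remaining edges lie in a proper subset of the vertices, which can be 2-colored by minimality. This is a contradiction.

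Let $g$ be the number of vertices of $H(k,2)$, and let $H(g,g+1)$ have $N$ vertices and $m$ edges. Counting incidences gives $mg\ge(g+1)N$, so $m>N$. Replace the $j$-th edge by a copy of $H(k,2)$, and let $\mathcal E_j$ be the edge set of this copy.

A cycle within one copy has length at least ten in the incidence graph. For a cycle that uses several copies, merge consecutive edges from the same copy. The result is a closed walk without backtracking, and of no greater length, in the incidence graph of $H(g,g+1)$. Its length is also at least ten. ∎

### 4.2. Forms and their singular points.

Fix this hypergraph. For a set $I$ of vertices write $z_I=\prod_{a\in I}z_a$, and define

$$f_j(\mathbf z):=\sum_{E\in\mathcal E_j}z_E,\qquad Y:=\{\mathbf u\in\mathbb R^N:\nabla f_j(\mathbf u)=0\text{ for all }j\}. \tag{4.1}$$

Call a set of $k-1$ vertices a *face* if it is contained in an edge. Two edges share at most one vertex, so a face has the form $E\setminus\{a\}$ for exactly one edge $E$ and one $a\in E$. Its monomial therefore occurs in exactly one of the derivatives $\partial_af_j$.

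**LEMMA 4.2.** *The forms $z_b\,\partial_af_j$, where $j\in[\![m]\!]$, $a\in V_j$, and $b\in[\![N]\!]$, are linearly independent.*

*Proof.* Suppose that $\sum t_{j,a,b}\,z_b\,\partial_af_j=0$ with real coefficients. Fix $j$, $a\in V_j$, and $b\ne a$. By the girth condition, the incidence graph has at most one path of length at most four from $a$ to $b$. By Lemma 4.1(a), some edge $E\in\mathcal E_j$ through $a$ is not the first edge of such a path. Consequently $b\notin E$, and no edge contains both $b$ and a vertex of $E\setminus\{a\}$.

Since $k\ge3$, the only face in $\{b\}\cup(E\setminus\{a\})$ is then $E\setminus\{a\}$. The monomial $z_bz_{E\setminus\{a\}}$ thus occurs only in $z_b\,\partial_af_j$, and $t_{j,a,b}=0$.

The relation has been reduced to

$$\sum_{j=1}^m\sum_{E\in\mathcal E_j}\Big(\sum_{a\in E}t_{j,a,a}\Big)z_E=0.$$

The remaining coefficients vanish by Lemma 4.1(b). ∎

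**LEMMA 4.3.** *The set $Y$ contains the coordinate vectors. A real form of degree $k-1$ vanishes on $Y$ if and only if it is a linear combination of the derivatives $\partial_af_j$.*

*Proof.* If a set of at most $k-1$ vertices is not a face, then every vector supported on it belongs to $Y$. This proves the first assertion. It also shows that a form $p$ of degree $k-1$ vanishing on $Y$ can be written as $\sum p_Iz_I$, with $I$ running over the faces.

Let $E,E'$ be distinct edges of $\mathcal E_j$ through $a$, and put $I=E\setminus\{a\}$ and $I'=E'\setminus\{a\}$. These faces are disjoint. Their union contains no other face, because its edge would meet both $I$ and $I'$ and create a cycle of length six in the incidence graph.

Let $\mathbf u$ equal $-1$ at one vertex of $I'$, equal $1$ on the rest of $I\cup I'$, and vanish elsewhere. The only face monomials that are nonzero at $\mathbf u$ are $z_I=1$ and $z_{I'}=-1$. Both occur in $\partial_af_j$, where they cancel. Hence $\mathbf u\in Y$, and $0=p(\mathbf u)=p_I-p_{I'}$.

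The coefficients of $p$ are therefore constant on the monomials of each $\partial_af_j$, so $p$ is in their span. The converse holds by the definition of $Y$. ∎

### 4.3. Choice of the perturbation.

**LEMMA 4.4.** *For every $k\ge3$ there is an obstruction of order $k$ over $\mathbb C$.*

*Proof.* Let $F_j$ be the tensor of the form $f_j$ in (4.1), and let $F_{j,a}$ be its $a$-th slice. Choose $\mathbf u_1,\ldots,\mathbf u_r\in Y$, including the coordinate vectors, whose $(k-1)$-st powers span

$$L:=\operatorname{span}\{\mathbf u^{k-1}:\mathbf u\in Y\}.$$

Then (O1) holds. By Lemma 4.3, $L$ is the orthogonal complement of the $F_{j,a}$ among the real symmetric tensors of order $k-1$.

Let $\mathbf x,\mathbf y\in\mathbb R^N$ be arbitrary for the moment. On symmetric tensors, pairing with $\mathbf e_b\otimes F_{j,a}$ is the same as pairing with the tensor of the form $\frac1kz_b\,\partial_af_j$. By Lemma 4.2, there is a real symmetric $S$ such that

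$$\langle S,\mathbf e_b\otimes F_{j,a}\rangle=y_b\langle\mathbf x^{k-1},F_{j,a}\rangle$$

for all $j$, all $a\in V_j$, and all $b$. Every slice of $S-\mathbf y\otimes\mathbf x^{k-1}$ is symmetric and orthogonal to all the $F_{j,a}$. It thus belongs to $L$, which is (O2). By (O1) and (2.1),

$$\Phi(S)=\tfrac1k\,f'(\mathbf x)\mathbf y, \tag{4.2}$$

where $f'$ is the Jacobian matrix of $f=(f_1,\ldots,f_m)$.

It remains to choose $\mathbf x$ and $\mathbf y$. The Zariski closure $\mathcal V$ of $f(\mathbb C^N)$ is an irreducible cone containing $\mathcal C_{\mathbb C}$. Its dimension is the maximal rank of $f'$, which is at most $N<m$. Choose a real $\mathbf x$ at which this rank is attained.

Suppose that $\mathcal V$ contained $f'(\mathbf x)\mathbb R^N$. It would then contain the Zariski closure $f'(\mathbf x)\mathbb C^N$, a linear space of the same dimension as $\mathcal V$. By irreducibility, $\mathcal V$ would equal this proper subspace of $\mathbb C^m$, making the $f_j$ linearly dependent. That is impossible, as they have disjoint nonempty sets of monomials. Hence some real $\mathbf y$ places (4.2) outside $\mathcal V$, and (O3) holds. ∎

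## 5. Error analysis.

Fix any obstruction of order $k\ge3$ and size $r$ over $\mathbb K$, and let $n\ge r$. Regard $\mathbb K^N$ as the span of the first $N$ coordinate vectors in $\mathbb K^n$, and extend $S$ and the $F_j$ by zeros.

Lemma 3.1 calls for independent vectors, so we lift the $\mathbf u_i$ slightly out of $\mathbb R^N$. Number them so that the first $N$ form a basis. For $0<\delta\le1$ and $\epsilon>0$, put

$$\mathbf w_i:=\begin{cases}\mathbf u_i,&i\le N,\\ \mathbf u_i+\delta\mathbf e_i,&N<i\le r,\end{cases}\qquad\quad T_{\delta,\epsilon}:=\sum_{i=1}^r\mathbf w_i^k+\epsilon S. \tag{5.1}$$

The $\mathbf w_i$ form a basis of $\operatorname{span}\{\mathbf e_1,\ldots,\mathbf e_r\}$, and $T_{\delta,\epsilon}$ is real and symmetric. The large terms make a space of slices available at no further cost in rank. Adjoined slices play a similar role for exact rank in [13, 16].

### 5.1. Error without symmetry.

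**LEMMA 5.1.** *There is a constant $C>0$, depending only on the obstruction, such that $d_{r+1}(T_{\delta,\epsilon})\le C\delta\epsilon$.*

*Proof.* The real tensor

$$A:=\sum_{i=1}^r(\mathbf w_i+\epsilon\mathbf v_i)\otimes\mathbf w_i^{k-1}+\epsilon\,\mathbf y\otimes\mathbf x^{k-1} \tag{5.2}$$

has rank at most $r+1$. By (O2),

$$T_{\delta,\epsilon}-A=\epsilon\sum_{i=1}^r\mathbf v_i\otimes(\mathbf u_i^{k-1}-\mathbf w_i^{k-1}).$$

The bound follows from $\|\mathbf u_i-\mathbf w_i\|\le\delta\le1$. ∎

### 5.2. Error with symmetry.

The change of basis that sends the $\mathbf w_i$ to coordinate vectors becomes ill-conditioned as $\delta\to0$. We shall use it only to prove an inclusion, so the following lower bound does not deteriorate with $\delta$.

**LEMMA 5.2.** *There is a constant $\kappa>0$, depending only on the obstruction, with the following property. For each $\delta\in(0,1]$ and all sufficiently small $\epsilon>0$, every $(r+1)$-admissible tensor $B$ over $\mathbb K$ satisfies*

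$$\|T_{\delta,\epsilon}-B\|_F\ge\kappa\epsilon.$$

*Proof.* By (O3), the distance $\gamma$ from $\Phi(S)$ to $\mathcal C_{\mathbb K}$ is positive. Set $\kappa=\gamma/(2\|\Phi\|)$, where $\|\Phi\|$ is the operator norm of $\Phi$.

Suppose that the assertion fails for some $\delta$. Then there are $\epsilon_\nu\to0$ and admissible tensors

$$B_\nu=\sum_{i=1}^r\mathbf w_i^k+\epsilon_\nu D_\nu,\qquad\|D_\nu-S\|_F<\kappa.$$

Passing to a subsequence, we may assume that $D_\nu\to D$. The limit satisfies

$$\|\Phi(D)-\Phi(S)\|\le\gamma/2. \tag{5.3}$$

Define $\Lambda:\mathbb K^n\to\mathbb K^r$ by $\Lambda\mathbf w_i=\mathbf e_i$ for $i\le r$ and $\Lambda\mathbf e_i=0$ for $i>r$. Then $\Lambda\cdot B_\nu=\Delta+\epsilon_\nu\Lambda\cdot D_\nu$ is admissible. By Lemma 3.1, there are scalars $c_t$ and vectors $\mathbf z_t$ over $\mathbb K$ such that the mixed entries of $c_t\mathbf z_t^k$ converge to those of $\Lambda\cdot D$.

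Let $U$ be the $N\times r$ matrix with columns $\mathbf u_i$. By (5.1), $U\Lambda$ is the coordinate projection of $\mathbb K^n$ onto $\mathbb K^N$. The tensor $G_j$ of the form $f_j(U\mathbf z)$ has entries $\langle F_j,\mathbf u_{i_1}\otimes\cdots\otimes\mathbf u_{i_k}\rangle$. By (O1) and (2.1), these vanish whenever an index occurs at least $k-1$ times. Thus only mixed entries contribute to a pairing with $G_j$, and

$$\langle F_j,D\rangle=\langle G_j,\Lambda\cdot D\rangle=\lim_t c_t\langle G_j,\mathbf z_t^k\rangle=\lim_t c_tf_j(U\mathbf z_t)$$

for every $j$. Hence $\Phi(D)\in\mathcal C_{\mathbb K}$, contrary to (5.3). ∎

### 5.3. Comparison of the errors.

**LEMMA 5.3.** *Suppose that there is an obstruction of order $k\ge3$ and size $r_0$ over $\mathbb K$. If $R\ge r_0+1$, $n\ge R-1$, and $M\ge1$, then (1.2) holds on a nonempty open subset of the symmetric tensors of order $k$ and dimension $n$ over $\mathbb K$.*

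*Proof.* Enlarge the obstruction to size $r=R-1$. Choose $\delta\in(0,1]$ with $MC\delta<\kappa$, and then choose $\epsilon$ as in Lemma 5.2. We obtain

$$s_R(T_{\delta,\epsilon})\ge\kappa\epsilon>MC\delta\epsilon\ge M\,d_R(T_{\delta,\epsilon}).$$

Both $s_R$ and $d_R$ are distances to fixed sets. They are therefore continuous, and (1.2) is an open condition. ∎

**THEOREM 5.4.** *For every $k\ge3$ there is an integer $R_0(k)$ with the following property. Let $\mathbb K=\mathbb R$ or $\mathbb C$, $R\ge R_0(k)$, $n\ge R-1$, and $M\ge1$. Then the inequality*

$$s_R(T)>M\,d_R(T)$$

*holds on a nonempty open subset of the symmetric tensors of order $k$ and dimension $n$ over $\mathbb K$. Every $T$ in this subset has at least two best approximations of border rank at most $R$, and none of its best approximations is symmetric.*

*Proof.* The inequality follows from Lemmas 4.4 and 5.3. Since $s_R(T)>d_R(T)$, a best approximation is not symmetric. Some permutation of its indices therefore produces a different tensor in $\Sigma_R$ at the same distance from $T$. ∎

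Three points deserve notice. The tensor (5.1) and its approximation (5.2) are real, although the symmetric competitors may be complex. The approximation (5.2) is symmetric in its last $k-1$ modes, so releasing a single factor of each term already produces the gain. Finally, since $M$ is arbitrary and the dimension is fixed, the theorem's inequality also holds on a nonempty open set if the errors are measured in any other norm.

The tensor train ranks of a tensor are the ranks of the unfoldings that separate its first $h$ indices from the rest, for $1\le h<k$ [11].

**COROLLARY 5.5.** *For $k\ge4$, Theorem 5.4 remains true when $\Sigma_R$ is replaced throughout by the set of tensors whose tensor train ranks are at most $R$, with the exception of the assertion that there are at least two best approximations. That assertion holds as well when $k=4$ is replaced by any order for which some best approximation is not invariant under reversal of its indices.*

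*Proof.* The new set is closed and contains $\Sigma_R$, so Lemma 5.1 still bounds the unconstrained error. Up to an ordering of rows and columns, every unfolding of a symmetric tensor is one of its tensor train unfoldings. The symmetric members of the set are therefore $R$-admissible, and Lemma 5.2 applies to them. The proof of Lemma 5.3 now gives the inequality, and hence the absence of a symmetric best approximation. Reversal of the indices preserves the set, which gives the last assertion. ∎

Thus the conclusion carried over to the tensor train format in the abstract is the unbounded factor and the loss of symmetry. Nonuniqueness is not claimed in general for that format, which is not invariant under all permutations of the indices.

## 6. An explicit example.

The hypergraphs of Section 4 are large. For real tensors of order four, a sign condition can replace the dimension count used for (O3).

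**Example 1.** The quartic of Choi and Lam [2],

$$q(\mathbf z)=z_1^4+z_2^2z_3^2+z_2^2z_4^2+z_3^2z_4^2-4z_1z_2z_3z_4,$$

is nonnegative on $\mathbb R^4$ by the inequality of arithmetic and geometric means. It vanishes on the set $Z$ of seven vectors consisting of $\mathbf e_2,\mathbf e_3,\mathbf e_4$ and

$$\mathbf h_1=(1,1,1,1),\quad\mathbf h_2=(1,1,-1,-1),\quad\mathbf h_3=(1,-1,1,-1),\quad\mathbf h_4=(1,-1,-1,1).$$

The vector $\mathbf p=\mathbf e_1$ satisfies $q(\mathbf p)=1$, and

$$\mathbf p=\tfrac14\sum_{i=1}^4\mathbf h_i,\qquad\mathbf p^2=\tfrac14\sum_{i=1}^4\mathbf h_i^2-\mathbf e_2^2-\mathbf e_3^2-\mathbf e_4^2. \tag{6.1}$$

Work in $\mathbb R^8=\mathbb R^4\oplus\mathbb R^4$, with primes marking vectors in the second summand. Let $f_1$ and $f_2$ be $q$ applied to the first and second summands. Both nonnegative forms vanish at all the vectors

$$\mathbf a,\qquad\mathbf b',\qquad\mathbf a\pm\mathbf b'\qquad(\mathbf a,\mathbf b\in Z), \tag{6.2}$$

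so their gradients vanish there too.

The span $L$ of the cubes of (6.2) is generated by $\mathbf a^3$, $(\mathbf b')^3$, and the symmetrizations of $\mathbf a^2\otimes\mathbf b'$ and $\mathbf a\otimes(\mathbf b')^2$. Hence

$$\dim L\le7+7+7\cdot4+4\cdot7=70.$$

Select $\mathbf u_1,\ldots,\mathbf u_{70}$ from (6.2) whose cubes span $L$. These vectors satisfy (O1). They span $\mathbb R^8$, since $L$ contains the cubes of a basis. By (6.1), $L$ also contains the symmetrizations of $\mathbf p^2\otimes\mathbf p'$ and $\mathbf p\otimes(\mathbf p')^2$.

Describe a symmetric tensor on the plane of $\mathbf p,\mathbf p'$ by listing its entries according to the number of indices that correspond to $\mathbf p'$. In this notation, set

$$S=(1,-1,0,1,-1),\qquad\mathbf x=\mathbf p+\mathbf p',\qquad\mathbf y=\mathbf p-\mathbf p'.$$

The two nonzero slices of $S-\mathbf y\otimes\mathbf x^3$ are $(0,-2,-1,0)$ and $(0,1,2,0)$. Both belong to $L$, which gives (O2). Finally, $\Phi(S)=(1,-1)$, whereas the two coordinates of a point in $\mathcal C_{\mathbb R}$ cannot have opposite signs. This gives (O3).

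By Lemma 5.3, the conclusions of Theorem 5.4 hold for real tensors of order four whenever $R\ge71$ and $n\ge R-1$. In particular, no constant $M$ makes $s_{71}\le M\,d_{71}$ valid for all real symmetric $70\times70\times70\times70$ tensors.

## 7. Conclusion.

The symmetry of the best rank-1 approximation does not extend to all ranks, even generically or up to a constant factor. In every order $k\ge3$, for large $R$ and $n\ge R-1$, a method that returns symmetric tensors of rank at most $R$ has no multiplicative guarantee relative to the best rank-$R$ error.

Several questions remain. We have not determined the smallest rank at which symmetry can fail, nor whether the best approximations in Theorem 5.4 have rank, rather than only border rank, at most $R$. The result does not decide the border rank version of Comon's conjecture. It also leaves open how many additional symmetric terms are needed to match $d_R(T)$. Symmetrizing an approximation does not increase its error, so $2^{k-1}R$ terms suffice in the limit by the polarization identity.

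## 8. Appendix.

We prove Lemma 3.1 for $k=3$. The mixed entries are now the $D_I=D_{ij\ell}$ indexed by sets $I=\{i,j,\ell\}$ of three distinct indices. Unfoldings give no information here, and Lemma 2.1 takes their place.

**LEMMA 8.1.** *Under the hypotheses of Lemma 3.1 with $k=3$, let $I,J$ be triples, $i\in I\setminus J$, and $j\in J\setminus I$. If $I',J'$ are obtained by exchanging $i$ and $j$, then*

$$D_ID_J=D_{I'}D_{J'}. \tag{8.1}$$

*Proof.* Write $B(\mathbf a)$ for the combination of the slices of $B$ with coefficients $\mathbf a$. Take $\mathbf a,\mathbf b,\mathbf c\in\mathbb C^r$ with all $c_i\ne0$. For large $\nu$ the matrix $B_\nu(\mathbf c)$ is invertible, and Lemma 2.1 shows that

$$B_\nu(\mathbf a)B_\nu(\mathbf c)^{-1}B_\nu(\mathbf b)-B_\nu(\mathbf b)B_\nu(\mathbf c)^{-1}B_\nu(\mathbf a)$$

has rank at most two. This expression vanishes at $\Delta$. Divide it by $\epsilon_\nu$, take the limit, and multiply on both sides by $\operatorname{diag}(\mathbf c)$. The resulting $(i,j)$ entry is

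$$D(\mathbf a)_{ij}(c_ib_j-b_ic_j)+D(\mathbf b)_{ij}(a_ic_j-c_ia_j)-D(\mathbf c)_{ij}(a_ib_j-b_ia_j).$$

Put $P_i=(a_i,b_i,c_i)^\top$. It follows that the skew-symmetric matrix

$$\Omega_{ij}:=\sum_\ell D_{ij\ell}\det[P_i,P_j,P_\ell]$$

has rank at most two. By continuity, this holds for all $P_1,\ldots,P_r\in\mathbb C^3$. Hence, for any four distinct indices, which we label $1,2,3,4$,

$$\Omega_{12}\Omega_{34}-\Omega_{13}\Omega_{24}+\Omega_{14}\Omega_{23}=0. \tag{8.2}$$

Each component of (8.2) that is homogeneous in every $P_i$ vanishes separately.

Consider the component that is linear in each of $P_1,\ldots,P_6$. At $P_1=P_2=\mathbf e_1$, $P_3=P_5=\mathbf e_2$, and $P_4=P_6=\mathbf e_3$, it gives $D_{136}D_{245}=D_{236}D_{145}$. Up to labeling, this is (8.1) for disjoint triples.

Next, consider the component that is linear in $P_1,\ldots,P_4$ and quadratic in $P_5$. At $P_1=P_2=\mathbf e_1$, $P_3=P_4=\mathbf e_2$, and $P_5=\mathbf e_3$, it gives $D_{135}D_{245}=D_{235}D_{145}$. This is (8.1) for triples with one common index. With two common indices the relation is trivial. ∎

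*Proof of Lemma 3.1 for $k=3$.* Let $\mathcal F$ be the family of triples $I$ with $D_I\ne0$, which we may assume nonempty. By (8.1), it is closed under exchanges.

*Case 1.* All members of $\mathcal F$ contain a common index, say $1$. By (8.1), the array $\varphi_{ab}=D_{1ab}$ for distinct $a,b>1$ satisfies the hypothesis of Lemma 2.3. It is thus a limit of arrays $[c\,h_ah_b]$, where we set $h_1=0$. As $t\to0$, the mixed entries of $ct^{-2}(\mathbf e_1+t\mathbf h)^3$ tend to $ch_ah_b$ on the triples $\{1,a,b\}$ and to zero on the others. This proves the assertion.

*Case 2.* No index is common to all members of $\mathcal F$. Say $\{1,2,3\}\in\mathcal F$. A member that avoids $1$ contains an index outside this triple, say $4$. An exchange gives $\{2,3,4\}\in\mathcal F$.

For $i\in\{2,3\}$, choose a member $J$ that avoids $i$. We may assume that $4\in J$, after an exchange with $\{2,3,4\}$ if necessary. Exchanging $i\in\{1,2,3\}$ with $4\in J$ shows that $[\![4]\!]\setminus\{i\}\in\mathcal F$. All four triples in $[\![4]\!]$ therefore belong to $\mathcal F$.

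Put $\zeta_i=1/D_{[\![4]\!]\setminus\{i\}}$ for $i\le4$, $\zeta_i=1$ for $i>4$, and $c=(\zeta_1\zeta_2\zeta_3\zeta_4)^{-1}$. Dividing each $D_{ij\ell}$ by $c\zeta_i\zeta_j\zeta_\ell$ affects neither (8.1) nor the desired conclusion. We may thus assume that $D_I=1$ for all triples $I\subset[\![4]\!]$.

Let $\ell>4$ and $\{a,b,i,j\}=[\![4]\!]$. The relation $D_{ab\ell}D_{aij}=D_{ai\ell}D_{abj}$ gives $D_{ab\ell}=D_{ai\ell}$. Hence $D_{ab\ell}$ has the same value $z_\ell$ for all pairs $\{a,b\}\subset[\![4]\!]$. Set $z_1=\cdots=z_4=1$. For distinct $\ell,\ell',\ell''>4$, two more applications of (8.1) give

$$D_{a\ell\ell'}=D_{a\ell\ell'}D_{abi}=D_{ab\ell}D_{ai\ell'}=z_\ell z_{\ell'},$$

$$D_{\ell\ell'\ell''}=D_{\ell\ell'\ell''}D_{123}=D_{1\ell\ell'}D_{23\ell''}=z_\ell z_{\ell'}z_{\ell''}.$$

All mixed entries of $D$ now agree with those of $\mathbf z^3$. ∎
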